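\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\opt}{c_{opt}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Online Sorting With Imperfect Predictions:\\ Additive Guarantees and the Value of Knowing the Optimum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In online sorting, each of $n$ arriving numbers must be written at once into a free cell of an array of length $n$, so that neighboring cells end up holding similar values. When every element comes with a predicted cell, Bercea \textit{et al.} showed that the best trade-off is $O(\frac nr)$-consistency with $O(r)$-robustness, and Olson attained it without knowing the optimal cost. For predictions that cost $\eta$ times the optimum, these results give a ratio of $O(\min\{r,\frac nr\cdot\eta\})$. We ask whether the two losses have to multiply, and whether knowing the optimal cost is still unnecessary when $\eta>1$. Both answers are no. Given the optimal cost, we obtain a deterministic $O(r)$-robust algorithm with ratio $O(\frac nr+\eta\log\frac{2n}{r})$. Without it, the first term becomes $\frac nr\min\{\eta,\log n\}$, and we prove that this increase is unavoidable for $r\ge n^{1/2+\varepsilon}$, even with randomization. The algorithms extend to online metric TSP. They are optimal within a logarithmic factor for every $\eta$, and within a constant factor over a wide range.
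\end{abstract}

\section{Introduction}

Online sorting was introduced by Aamand \textit{et al.} \cite{aamand} as a tool for studying online packing. Real numbers $X=x_1,\dots,x_n$ arrive one at a time, and each is given a permanent cell in an array $A$ of length $n$ before the next is seen. The cost is $c(A)=\sum_{i<n}|A[i]-A[i+1]|$, and the offline optimum $\opt$ is the range of $X$. In online metric TSP, the elements are points of a metric space and distances replace differences.

In the learning-augmented version \cite{bercea}, $x_t$ arrives with a predicted cell $\hat i_t$, and no cell is predicted twice. Obeying the predictions produces an array $\hat A$ of cost $\hat c$. An algorithm is $\alpha$-consistent if it always pays at most $\alpha\hat c$, and $r$-robust if it always pays at most $r\opt$.

These two numbers do not determine how an algorithm behaves on predictions that are neither perfect nor useless. We therefore study its \emph{profile}
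\[
\rho(\eta)=\sup\bigl\{\E[c(A)]/\opt \;:\; \text{instances of length $n$ with } 0<\hat c\le\eta\,\opt\bigr\},\qquad 1\le\eta\le n.
\]
The profile is nondecreasing and at least $1$. Since $\hat c\le n\opt$ on every instance, $\rho(n)$ is the robustness. Adversaries are oblivious, and logarithms are binary unless marked otherwise.

\subsection{Related Work}

Without predictions, the competitive ratio is $\Theta(\sqrt n)$ on the line, with or without randomization \cite{aamand, abrahamsen}, and Bertram \cite{bertram} extended the upper bound to all metrics. For $\sqrt n\le r\le n$, Bercea \textit{et al.} \cite{bercea} gave an $O(\frac nr)$-consistent, $O(r)$-robust algorithm that is told $\opt$, together with a matching lower bound. Olson \cite{olson} removed the need for $\opt$. That algorithm cuts the array into blocks of $(\frac nr)^2$ cells, sends each element to its predicted block, and runs a prediction-free algorithm in every block.

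Both guarantees give $\rho(\eta)=O(\min\{r,\frac nr\eta\})$, which to our knowledge is the best previous bound at this consistency and robustness. For Olson's algorithm the product is not an artifact of the analysis. Give each of the first $\min\{\lfloor\eta/2\rfloor, r^2/n\}$ blocks a hard sequence in $[0,1]$ from \cite{aamand}, predicted in sorted order, and fill the other blocks with ones. Then $\hat c\le\eta$, while each hard block costs $\Omega(\frac nr)$.

Another line of work drops predictions and allows spare cells. Azar, Panigrahi and Vardi \cite{azar}, and independently Aamand \textit{et al.} \cite{packing}, obtain polylogarithmic ratios there by labeling a tree of subarrays with input points. In \cite{azar}, an adversary that repeatedly enlarges the scale also shows that knowing $\opt$ helps deterministic algorithms with spare cells. We use both ideas, in a setting where every cell must be filled.

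\subsection{Contributions}

Throughout, $\sqrt n\le r\le n$ and $a=n/r$. Our first result replaces the product $a\eta$ by a sum, up to logarithmic factors.

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time algorithm for online sorting and online metric TSP that knows neither $\opt$ nor $\eta$ and has
\[
\rho(\eta)=O\bigl(\min\{\,r,\ a\min\{\eta,\log n\}+\eta\log 2a\,\}\bigr).
\]
A variant that is told $\opt$ has $\rho(\eta)=O(\min\{r,\ a+\eta\log 2a\})$. In particular, both are $O(a)$-consistent and $O(r)$-robust.
\end{theorem}

\begin{theorem}\label{thm:lower}
Every $O(a)$-consistent, $O(r)$-robust randomized algorithm for online sorting has $\rho(\eta)=\Omega(\min\{r,\ a+\eta\})$, even if it is told $\opt$. If it is not told $\opt$, then also
\[
\rho(\eta)=\Omega\bigl(a\min\{\eta,\ \log(2r^2/n)\}\bigr).
\]
\end{theorem}

For fixed $\varepsilon>0$ and $n^{1/2+\varepsilon}\le r\le n^{1-\varepsilon}$, the best profile at this consistency and robustness is therefore as follows, up to constant factors.
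\begin{center}
\begin{tabular}{llll}
\toprule
Prediction quality & Previous bound & $\opt$ unknown & $\opt$ known\\
\midrule
$1\le\eta\le\log n$ & $a\eta$ & $a\eta$ & $a$\\
$\log n\le\eta\le a/\log n$ & $\min\{r,a\eta\}$ & $a\log n$ & $a$\\
$a/\log n\le\eta\le a$ & $\min\{r,a\eta\}$ & $a\log n$ & $a$ to $\eta\log n$\\
$a\le\eta\le r$ & $\min\{r,a\eta\}$ & $\eta$ to $\eta\log n$ & $\eta$ to $\eta\log n$\\
\bottomrule
\end{tabular}
\end{center}
When $\opt$ is unknown, Olson's algorithm is thus optimal up to $\eta=\log n$, after which the optimal ratio stays flat until $\eta=a$. For example, at $r=n^{2/3}$ and $\eta=n^{1/3}$ the previous bound is $n^{2/3}$, which is worse than ignoring the predictions. The correct answer is $\Theta(n^{1/3}\log n)$.

\section{Online Sorting With Imperfect Predictions}\label{sec:sorting}

A \emph{gap} is a maximal run of empty cells. Following the predictions is risky because it can leave many gaps, and an adversary can fill each of them with a distant value. Our main idea is that two equally long parts of $\hat A$ whose first arrivals are close can share their space. We finish one part before opening the other, even if they lie far apart in the array. This leaves few gaps, so we can afford to abandon the predictions when they become expensive and return to them when the optimum grows.

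We write $d(x,y)=|x-y|$. By the triangle inequality, every subsequence of $X$ has optimal cost at most $\opt$. In particular,
\begin{equation}\label{eq:pack}
\text{$q$ elements at pairwise distance at least $\delta$ satisfy }(q-1)\delta\le\opt.
\end{equation}
We use one earlier algorithm as a black box.

\begin{proposition}[Abrahamsen et al.~\cite{abrahamsen}]\label{prop:alg}
There are a constant $C$ and a deterministic algorithm \textsc{Alg}$_0$ that, given only $q$, places any $q$ online reals in $q$ cells at cost at most $C\sqrt q$ times their optimal cost.
\end{proposition}

\subsection{Defining the Algorithm}

Let $L=\lfloor\log a\rfloor$ and $m=4^L\le n$. If $L=0$, following the predictions already satisfies Theorem~\ref{thm:upper}, so let $L\ge1$. Elements predicted in the last $n\bmod m$ cells are placed in those cells by \textsc{Alg}$_0$. This adds $O(a\opt)$, which all of our bounds absorb. What remains is an instance whose predicted and optimal costs are no larger. After changing $a$ and $r$ by constant factors, we may therefore assume
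\[
a=2^L,\qquad m=a^2,\qquad n=km,\qquad r=ka
\]
for an integer $k\ge1$. In the variant that is told the optimum, call the given value $U$, so that $U\ge\opt$ for the remaining instance.

For $0\le\ell\le L$, an \emph{interval of level $\ell$} is a set of cells $\{(j-1)4^\ell+1,\dots,j4^\ell\}$. An interval of positive level has four children, and the intervals of level $L$ are Olson's blocks $B_1,\dots,B_k$. The algorithm simulates two auxiliary arrays, $V$ and $W$, and reads its output from $W$.

\paragraph{Sites.}
We call the intervals of $\hat A$ \emph{nodes} and write $v^+$ for the parent of $v$. A node $v$ \emph{appears} when the first element predicted in it arrives. Call this element $p(v)$. At that moment, $v$ gets a permanent \emph{site} $s(v)$, with error $e(v)=d(p(v),s(v))$. At level $0$, we set $s(v)=p(v)$. At level $\ell\ge1$, $s(v)$ is a point nearest to $p(v)$ in a growing, initially empty set $\Sigma_\ell$. With $b_\ell=\lceil a(3/4)^\ell\rceil$, this set grows by two rules.
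\begin{enumerate}
\item Divide the level-$\ell$ nodes into \emph{groups} of $b_\ell$ in array order. When the first node $v$ of a group appears, add $p(v)$ before choosing $s(v)$.
\item Divide the level-$\ell$ nodes into \emph{batches} of $b_\ell$ in order of appearance. Once all nodes of a batch have sites, add $p(v)$ for a node $v$ of largest error in the batch.
\end{enumerate}
The last group and the last batch may be smaller. If $U$ is given, we instead use a greedy covering as in \cite{bertram}: before choosing $s(v)$, add $p(v)$ unless $\Sigma_\ell$ has a point within $3^\ell U/r$ of it. This is the only difference between the two variants.

\paragraph{Sharing space in $V$.}
A \emph{slot} is an empty interval labeled with an element that has already arrived. In each of $V$ and $W$, the slots partition the empty cells of the blocks that have appeared. When $B_j$ appears, it becomes a slot labeled $s(B_j)$ in both arrays. To \emph{split} a slot is to replace it by its four children, as in buddy allocation \cite{knowlton}. The children inherit its label.

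A node is \emph{waiting} if it has appeared and the following procedure has not yet been called on it. For a node $v$ of level $\ell$, \textsc{Serve}$(v)$ returns a level-$\ell$ slot of $V$ labeled $s(v)$.
\begin{enumerate}
\item If $v=B_j$, return the slot $B_j$.
\item Let $z=s(v^+)$. If no level-$\ell$ slot is labeled $z$, choose \emph{any} waiting node $w$ of level $\ell+1$ with site $z$, and split the slot returned by \textsc{Serve}$(w)$.
\item Take a level-$\ell$ slot labeled $z$, change its label to $s(v)$, and return it.
\end{enumerate}
When $x_t$ arrives, we first give sites to the nodes that appear. We then call \textsc{Serve} on the node $\{\hat i_t\}$ and fill the returned cell with $x_t$. The \emph{length} of a relabeling is the distance between the old and new labels. Let $\tau_t$ be the total length of the relabelings in $V$ at step $t$.

\paragraph{Copying and falling back in $W$.}
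Let $\mu_t$ be the range of $x_1,\dots,x_t$. We only need that
\begin{equation}\label{eq:mu}
\opt(x_1,\dots,x_t)\le\mu_t\le2\opt.
\end{equation}
Time is divided into phases by doubling, as in \cite{abrahamsen, bertram}. Phase $i$ has a scale $M_i$, with $M_0=0$. If $\mu_t>M_i$, then phase $i$ ends before anything else is done with $x_t$, and phase $i+1$ starts with $M_{i+1}=2\mu_t$. So the elements processed through phase $i$ have optimal cost at most $M_i$, and $\sum_iM_i\le8\opt$.

Each phase starts with a perfect matching between the slots of $V$ and those of $W$ that preserves sizes and labels. A step $t$ of phase $i$ has one of two types.
\begin{itemize}
\item \emph{Copy.} Suppose the sum of $\tau$ over the phase, including $\tau_t$, is at most $rM_i$. Then $W$ repeats each relabeling, split and fill of $V$ on the matched slot. The matching extends to new blocks and to children of split slots.
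\item \emph{Fallback.} Otherwise, select a smallest slot of $W$. Declare it \emph{sealed}, unless it lies inside an interval that is already sealed. Split it, then its first child, and so on down to a single cell, and put $x_t$ in that cell.
\end{itemize}
Once a phase falls back, it does so until it ends, while the simulation of $V$ continues unchanged. When such a phase ends, we restore the matching. We split slots of $W$ until it has as many of each size as $V$, match slots of equal size, and give each slot of $W$ the label of its partner.

\paragraph{The output.}
Each sealed interval gets its own instance of \textsc{Alg}$_0$, which controls the same interval of $A$. If the cell of $x_t$ in $W$ lies in a sealed interval, we hand $x_t$ to that instance. Otherwise, $x_t$ takes the same cell in $A$ as in $W$. The fallback thus combines the cost monitoring of \cite{bercea} with the independent subproblems of \cite{olson}, except that our subproblems are chosen online.

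\subsection{Cost Analysis}

We first show that a small number of sites is enough. Let $e_{tot}=\sum_ve(v)$.

\begin{claim}\label{claim:sites}
For every $\ell\ge1$, we have $|\Sigma_\ell|\le2r/3^\ell+2$. Moreover, $e_{tot}=O(a\min\{\hat c,\opt\log n\})$ in the first variant, and $e_{tot}\le3aU$ in the variant given $U$.
\end{claim}
\begin{proof}
Level $\ell$ has $n/4^\ell$ nodes. If $U$ is given, then $|\Sigma_\ell|\le r/3^\ell+1$ by \eqref{eq:pack}. The errors at level $\ell$ total at most $(n/4^\ell)\cdot3^\ell U/r=a(3/4)^\ell U$, and these bounds sum to at most $3aU$.

In the first variant, each rule adds at most $\lceil n/(4^\ell b_\ell)\rceil\le r/3^\ell+1$ points. By the first rule, $e(v)$ is at most the cost of $\hat A$ restricted to the cells of the group of $v$. Groups are disjoint, so the errors at level $\ell$ total at most $b_\ell\hat c$.

The other bound follows the analysis of the greedy online Steiner tree \cite{imase}. Let $e_i$ be the largest error in batch $i$, and let $y_i$ be the point added for that batch. For $i<j$, the point $y_i$ was available throughout batch $j$, so $d(y_i,y_j)\ge e_j$. Apply \eqref{eq:pack} to the points $y_i$ with the $q$ largest values of $e_i$. It shows that the $q$-th largest value is at most $\opt/(q-1)$ for $q\ge2$. The largest is at most $\opt$, so the errors at level $\ell$ total at most $b_\ell\sum_ie_i=O(b_\ell\opt\log n)$.

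Finally, $a(3/4)^\ell\ge1$ for $\ell\le L$, which gives $\sum_{\ell}b_\ell\le2a\sum_{\ell\ge1}(3/4)^\ell=6a$.
\end{proof}

The next claim explains why sharing is cheap. A node may receive space that was opened for some node other than its parent, but the label of that space is always the site of its parent.

\begin{claim}\label{claim:share}
\textsc{Serve} always finds the waiting node it needs, and $\sum_t\tau_t\le3L\hat c+5e_{tot}$. Between steps, the slots $S$ of $V$ satisfy $\sum_S\sqrt{|S|}\le13r$.
\end{claim}
\begin{proof}
A slot returned by \textsc{Serve} is split or filled at once. So for $\ell<L$, the available level-$\ell$ slots labeled $z$ all come from serving level-$(\ell+1)$ nodes with site $z$.

Suppose that \textsc{Serve}$(v)$ finds no such slot, and that $q$ such nodes have been served. Their $4q$ slots went to $4q$ distinct level-$\ell$ nodes whose parents have site $z$. Counting $v$, at least $4q+1$ nodes of this kind have appeared. They have at least $q+1$ distinct parents, all of which have appeared, so one of these parents is waiting.

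Each node is served at most once. Hence, summing over nodes below level $L$,
\[
\sum_t\tau_t\le\sum_vd(s(v),s(v^+))\le\sum_vd(p(v),p(v^+))+5e_{tot}.
\]
One child $v$ of a node $w$ has $p(v)=p(w)$. For each of the other three, $d(p(v),p(w))$ is at most the cost of $\hat A$ restricted to $w$. So each level contributes at most $3\hat c$ to the last sum.

Four level-$\ell$ slots labeled $z$ are created only when none exists, and one is taken immediately. Between steps, there are therefore at most $3|\Sigma_{\ell+1}|$ slots of level $\ell<L$, and at most $k$ of level $L$. By Claim~\ref{claim:sites},
\[
\sum_S\sqrt{|S|}\le ka+\sum_{\ell<L}3\Bigl(\frac{2r}{3^{\ell+1}}+2\Bigr)2^\ell\le r+6r+6a\le13r.\qedhere
\]
\end{proof}

The next two claims both rely on the fallback selecting a \emph{smallest} slot.

\begin{claim}\label{claim:restore}
A fallback step always finds a slot, and the matching can always be restored.
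\end{claim}
\begin{proof}
The first $t$ predictions are distinct cells in blocks that have appeared. These blocks therefore have an empty cell in $W$ when $x_t$ is to be placed.

Let $F_\ell(V)$ and $F_\ell(W)$ count the cells in slots of level at least $\ell$. These numbers are multiples of $4^\ell$, they agree when the fallback begins, and $F_0(V)=F_0(W)$ after every step. We show that $F_\ell(W)\ge F_\ell(V)$ for each $\ell\ge1$ when the phase ends.

First suppose that the fallback never selected a slot of level at least $\ell$. Then $F_\ell(W)$ changed only through new blocks, whereas $F_\ell(V)$ gained the same blocks and otherwise could only decrease.

Otherwise, consider the last such selection. No slot of level below $\ell$ existed at that moment. The step left $4^\ell-1$ cells in slots of level below $\ell$, and this number has not grown since. So $F_\ell(W)$ is the largest multiple of $4^\ell$ not exceeding $F_0(W)=F_0(V)$, and it is at least $F_\ell(V)$.

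Now, for $\ell=L,\dots,1$, split level-$\ell$ slots of $W$ until $F_\ell(W)=F_\ell(V)$. There are enough of them because the higher levels already agree, and these splits do not change $F_j(W)$ for $j\ne\ell$. In the end, both arrays have equally many slots of each size.
\end{proof}

Call a sealed interval \emph{unfinished} while it has an empty cell in $W$.

\begin{claim}\label{claim:sealed}
Sealed intervals are pairwise disjoint. Those sealed in any one phase satisfy $\sum\sqrt{|S|}\le14r$. Those unfinished at any one time satisfy $\sum\sqrt{|S|}\le2a$.
\end{claim}
\begin{proof}
Any two intervals are nested or disjoint. A sealed interval receives an element immediately, so it never lies inside a later slot. We also never seal a slot inside a sealed interval. This proves disjointness.

All slots that a fallback step creates by splitting lie inside sealed intervals. So an interval sealed in a phase is either a block or a slot that was present when the fallback began. At that time the slots of $W$ matched those of $V$, and Claim~\ref{claim:share} gives the bound $ka+13r=14r$.

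When $S$ is sealed, every earlier unfinished interval properly contains a slot, and that slot is at least as large as $S$. Unfinished intervals therefore have distinct sizes, and $\sum_{\ell\le L}2^\ell\le2a$.
\end{proof}

Since a sealed interval $S$ is empty when it is sealed, its instance of \textsc{Alg}$_0$ receives exactly $|S|$ elements. Thus the output is a valid placement, and it remains to bound its cost.

\begin{claim}\label{claim:cost}
The algorithm pays $O(\min\{r\opt,\ L\hat c+e_{tot}+a\opt\})$.
\end{claim}
\begin{proof}
Let $T_i$ be the sum of $\tau_t$ over phase $i$, and let $G_i=\min\{T_i,rM_i\}$. If phase $i$ falls back, then $G_i=rM_i$. By Claim~\ref{claim:share},
\begin{equation}\label{eq:G}
\sum_iG_i\le\min\{8r\opt,\ 3L\hat c+5e_{tot}\}.
\end{equation}
We build a walk that contains $A$ as a subsequence, in three parts.

First, consider the structure of each block. Once $B_j$ has appeared, it is partitioned in $W$ into sealed intervals, slots outside them, and filled cells outside them. Represent a sealed interval by the label it had when sealed, a slot by its current label, and a filled cell by its element. Take the closed walk that starts at $s(B_j)$ and visits these representatives from left to right. Let $\Phi$ be the total length of these walks.

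A new block contributes $0$ to $\Phi$. Splitting, sealing, and operations inside sealed intervals leave $\Phi$ unchanged. A cell outside the sealed intervals is filled only in a copy step, when its label equals the arriving element, so this also leaves $\Phi$ unchanged. A relabeling raises $\Phi$ by at most twice its length. In phase $i$, the copied relabelings have total length at most $G_i$. If the phase falls back, restoring the matching relabels at most $13r$ slots, each by at most $M_i$. Hence $\Phi\le28\sum_iG_i$ at the end.

Second, replace the representative of each sealed interval $S$ by the contents of $S$ in $A$. If $S$ receives its last element in phase $i$, then by Proposition~\ref{prop:alg} this adds at most $C\sqrt{|S|}\,M_i+2M_i\le(C+2)\sqrt{|S|}\,M_i$. Intervals that are both sealed and finished in phase $i$ exist only if that phase falls back, and by Claim~\ref{claim:sealed} they add at most $14(C+2)G_i$. The other intervals finished in phase $i$ were all unfinished when it began, so they add at most $2(C+2)aM_i$. The total over all phases is $O(\sum_iG_i+a\opt)$.

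Third, join the walks of consecutive blocks. Since $p(B_1),\dots,p(B_k)$ is a subsequence of $\hat A$, this adds
\[
\sum_{j<k}d(s(B_j),s(B_{j+1}))\le\min\{k\opt,\ \hat c+2e_{tot}\}.
\]
The length of the resulting walk is at least $c(A)$. The claim follows from \eqref{eq:G} and $a,k\le r$.
\end{proof}

Substituting Claim~\ref{claim:sites} into Claim~\ref{claim:cost}, and using $\opt\le\hat c$, proves Theorem~\ref{thm:upper} for online sorting.

\section{Online Metric TSP With Imperfect Predictions}

Now let $d$ be an arbitrary metric, with $c(A)=\sum_{i<n}d(A[i],A[i+1])$. We make two substitutions. In place of \textsc{Alg}$_0$ we use Bertram's deterministic polynomial-time algorithm \cite{bertram}, which has the guarantee of Proposition~\ref{prop:alg} in every metric space. We also let $\mu_t$ be twice the weight of a minimum spanning tree on $x_1,\dots,x_t$.

\begin{claim}
With these substitutions, both bounds of Theorem~\ref{thm:upper} hold for online metric TSP.
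\end{claim}
\begin{proof}
Section~\ref{sec:sorting} uses only the triangle inequality, its consequence \eqref{eq:pack}, Proposition~\ref{prop:alg}, and \eqref{eq:mu}. A shortest path through a set of points weighs at least as much as a minimum spanning tree and at most twice as much, which gives \eqref{eq:mu}. All steps take polynomial time.
\end{proof}

\section{Lower Bounds}

We return to the line. A \emph{round} is a sequence of $K$ consecutively arriving values, pairwise at least $\Delta$ apart. We use the following form of the usual gap-counting argument.

\begin{proposition}[Adapted from \cite{aamand, abrahamsen}]\label{prop:gaps}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose a partly filled, nonempty array has values in $[0,Y]$ and $g$ gaps. The costs of completing it with all $0$s and with all $Y$s sum to at least $gY$.
\item[(ii)] Let $D$ be a union of gaps, and suppose a later round is placed inside $D$. If $D$ contains $g$ gaps just before the round and $g'$ just after it, then adjacent pairs of elements from this round cost at least $(K-g-g')\Delta$.
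\end{enumerate}
\end{proposition}
\begin{proof}
For (i), each gap borders some value $y$, and this border costs $y$ in one completion and $Y-y$ in the other. For (ii), runs of new elements alternate with remaining gaps inside each of the $g$ old gaps. The round therefore forms at most $g+g'$ runs, which contain at least $K-g-g'$ adjacent pairs.
\end{proof}

We first refine the trade-off of Bercea \textit{et al.} \cite{bercea} by keeping track of the predicted cost of the bad instance.

\begin{claim}\label{claim:known}
Every randomized algorithm, even one told $\opt$, has $\rho(\eta)=\Omega(\min\{\eta,\ n/\rho(1)\})$.
\end{claim}
\begin{proof}
Let $K=\lfloor\frac18\min\{\eta,n/\rho(1)\}\rfloor$. We may assume $K\ge4$, since $\rho\ge1$. Present $R=\lfloor n/K\rfloor>2\rho(1)$ rounds of the values $i/(K-1)$ for $0\le i<K$, and then ones. Predict cell $iR+j$ for the value $i/(K-1)$ in round $j$, and the last cells for the final ones. Then $\hat c=\opt=1$.

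The empty array has $1\le K/4$ gaps. If the expected number of gaps were at most $K/4$ after every round, Proposition~\ref{prop:gaps}(ii) would give expected cost at least $R/2>\rho(1)$. So it exceeds $K/4$ after some round.

Stop after that round, and complete the input with all zeros or with all ones, predicted in the unused cells. At the stopping time $\hat A$ is sorted and has at most $K$ gaps. Both completions therefore have $\opt=1$ and $\hat c\le1+2K\le\eta$. By Proposition~\ref{prop:gaps}(i), one of them has expected cost at least $K/8$.
\end{proof}

Taking $\eta=n$ shows that an $r$-robust algorithm has $\rho(1)=\Omega(a)$. If it is also $O(a)$-consistent, then $\rho(1)=\Theta(a)$, and Claim~\ref{claim:known} together with $\rho(\eta)\ge\rho(1)$ gives the first part of Theorem~\ref{thm:lower}. More generally, take any algorithm and set $r=\max\{\sqrt n,n/\rho(1)\}$. The same two inequalities give $\rho(\eta)=\Omega(\min\{r,a+\eta\})$. So for every algorithm, one choice of $r$ in Theorem~\ref{thm:upper} is within a factor $O(\log n)$ of it at all $\eta$ simultaneously.

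We next consider algorithms that are not told $\opt$. The input has epochs of growing scale and stages of growing density, as in \cite{azar}. Gaps left by one epoch are too expensive to fill in the next. A robust algorithm can thus afford only about one new gap per $a$ elements, and at that rate every stage costs it $\Omega(a\opt)$.

\begin{claim}\label{claim:unknown}
Let $k=r^2/n$. Every $r$-robust randomized algorithm that is not told $\opt$ has $\rho(\eta)=\Omega(a\min\{\eta,\log2k\})$.
\end{claim}
\begin{proof}
If $\eta<3$, the bound $\rho(1)=\Omega(a)$ suffices. If $a<100$, it suffices that Claim~\ref{claim:known} and $\rho(\eta)\ge\rho(1)$ give $\rho(\eta)=\Omega(\min\{\eta,\sqrt n\})$. Otherwise $n\ge10^4$, and we set
\[
R=\lfloor a/100\rfloor,\qquad J=\min\{\lfloor\eta\rfloor-2,\ 1+\lfloor\log_4k\rfloor\},\qquad K_j=2^{j+2}JR\quad(1\le j\le J).
\]
Since $2^JJ\le4^J\le4k$, we have $2K_JR\le32kR^2\le n/100$. We suppose that $\rho(\eta)<JR/4$ and derive a contradiction.

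Call an input prefix \emph{$P$-good} if its values are nonnegative and include $0$ and $1$, its predictions lie in the first $P+2$ cells, and it leaves the algorithm with at least $P/(16R)$ gaps in expectation. The prefix $0,1$ with predictions $1,2$ is $0$-good. By Proposition~\ref{prop:gaps}(i) and robustness, a good prefix leaves at most $2r$ gaps in expectation. Hence
\begin{equation}\label{eq:P}
P\le32Rr\le n/3.
\end{equation}
We show that every $P$-good prefix extends to a $P'$-good prefix with $P'\ge P+1$. Repeating this extension contradicts \eqref{eq:P}.

Let $Y$ be the largest value in the prefix, and let $Z=nY$. Append an epoch of $J$ stages. Stage $j$ consists of $R$ rounds of the values $Z(1+i/K_j)$ for $1\le i\le K_j$. The stages are predicted in consecutive ranges of cells starting at cell $P+3$, each in sorted order. The first $j$ stages use fewer than $2K_jR$ cells, so the epoch fits in the array. Complete the instance with zeros, predicted in the unused cells.

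This instance has $\opt=2Z$. In $\hat A$, pairs outside the epoch cost at most $nY=Z$ in total. Pairs within the epoch cost at most $(2J-1)Z$, and its two ends cost at most $4Z$. So $\hat c\le(J+2)\opt\le\eta\opt$, and our supposition gives
\begin{equation}\label{eq:cheap}
\E[c(A)]<JRZ/2.
\end{equation}

Let $g_0$ be the number of gaps at the start of the epoch. Suppose that $u$ of them receive an element of the epoch, and let $D$ be their union. Each of these gaps borders a value at most $Y\le Z/2$ and comes to contain a value at least $Z$. The pairs meeting it therefore cost at least $Z/2$, and no pair meets two gaps. By \eqref{eq:cheap}, $\E[u]<JR\le K_j/8$ for every $j$.

Let $g_t$ be the number of gaps after $t$ elements of the epoch. Exactly $g_t-g_0+u$ of them lie in $D$. Suppose that, for every $j$, we had $\E[g_t-g_0]\le K_j/8$ just before and just after every round of stage $j$. By Proposition~\ref{prop:gaps}(ii), each round would cost at least $(K_j-2\cdot K_j/4)\cdot Z/K_j=Z/2$ in expectation. There are $JR$ rounds, so this would contradict \eqref{eq:cheap}.

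Hence there are a stage $j$ and a time $t$, no later than the end of that stage, with $\E[g_t-g_0]>K_j/8$. Both are defined through expectations, so they do not depend on the algorithm's coin flips. Cut the input at time $t$. Its predictions lie in the first $P+2K_jR+2$ cells, and the expected number of gaps has grown by more than $2K_jR/(16R)$. The algorithm is not told $\opt$, so its behavior on this prefix does not depend on the continuation. The prefix is therefore $(P+2K_jR)$-good, as required.
\end{proof}

Constant factors in the robustness affect only the constants in Claim~\ref{claim:unknown}, so this completes the proof of Theorem~\ref{thm:lower}.

\section{Closing Remarks}

Up to logarithmic factors, the loss due to robustness and the loss due to imperfect predictions add, in every metric space. Knowledge of the optimal cost does not change the best pair of consistency and robustness, but it can be worth a factor of $\Theta(\log n)$ on predictions of intermediate quality.

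Two questions remain. We do not know whether the factor $\log2a$ multiplying $\eta$ is necessary. It arises because Claim~\ref{claim:share} pays for the predicted tour once per level, and removing it would determine the whole profile for $r\ge n^{1/2+\varepsilon}$. Also, for $r=n^{1/2+o(1)}$, our bounds for an unknown optimum differ by having $\log n$ on one side and $\log(2r^2/n)$ on the other. Can the upper bound be improved to match?

\end{document}
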